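# Branch-and-Sandwich Without Lists: What Sublists Save and What They Cost in Bilevel Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

The Branch-and-Sandwich algorithm for optimistic bilevel programs branches on outer and inner variables in one tree, and preserves their hierarchy through sublists and independent lists of nodes. We ask whether these lists are worth keeping when the branching strategy is free. They are compared with a list-free rule, in which a node takes the best inner upper bound among the nodes whose outer domain contains its own.

Given valid inner upper bounds, any run with $N$ nodes and at most $S$ sublists at a time, on a problem with $n$ outer variables, can be replaced by a list-free run with at most $2N(4n)^{O(\log^2 S)}$ nodes. If outer-fathomed nodes may be discarded at will, the exponent 2 cannot be lowered. Conversely, we give polynomial problems with a nonconvex quadratic follower on which a list-free run reaches a tolerance $\varepsilon\le 10^{-3}$ with $O(n^2\varepsilon^{-2})$ nodes. On these problems, every run that uses one bound per independent list has $2NS\ge(200\varepsilon)^{-n/12}$, however it branches. With binary inner variables, the same holds for the tightest bound that sublists provide. Finally, given a grid, a family of inner boxes and a monotone inner bound, an explicit list-free algorithm matches every sublist-based run built from them up to a quasi-polynomial.

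## 1 Introduction

A regulator who sets a tax, or an operator who sets a toll, must anticipate the response of someone who optimizes a different objective. Such situations lead to the optimistic bilevel programming problem [1]:

$$F^*=\inf_{x\in X,\,y\in Y}\{F(x,y)\ \text{ s.t. }\ G(x,y)\le0,\ g(x,y)\le0,\ f(x,y)\le w(x)\},\tag{1}$$

where $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ are boxes, all defining functions are twice continuously differentiable, and

$$w(x)=\inf_{y\in Y}\{f(x,y)\ \text{ s.t. }\ g(x,y)\le0\}.\tag{2}$$

Deterministic methods that allow a nonconvex inner problem (2) include those of Mitsos et al. [2] and Tsoukalas et al. [3], and the Branch-and-Sandwich (B&S) algorithm of Kleniati and Adjiman [4]. The distinctive feature of B&S is that it subdivides the follower's domain along with the leader's. A single node then sees only part of the inner problem. To compensate, the nodes lying over a common outer point are collected in a *sublist*, and overlapping sublists are grouped in *independent lists*. A max–min over these lists gives the constant that replaces $w(x)$ in the lower bounding problem.

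The algorithm has since been extended to mixed-integer problems [5], given tighter bounds and further branching options [6], and implemented as a solver [7]. The lists are retained throughout. In [4], branching is kept symmetric across the tree so that the lists separate, and other strategies are left for future study. This raises the question addressed here: *if any branching strategy may be used, how much can the lists save, and how much can they cost?*

We compare them with a *containment* rule, which requires only a scan through the nodes. The answer is asymmetric.

- Removing the lists increases the work at most quasi-polynomially (Theorem 3.1). A loss of this kind is unavoidable if outer-fathomed nodes may be discarded freely (Theorem 3.2).
- Keeping the lists can increase the work exponentially, for every branching and node selection strategy (Proposition 4.1 and Theorem 4.1). We prove this for the bound of [4] with a continuous follower, and for the tightest sublist bound with a binary follower.

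We study the smallest tree that a scheme admits, as is customary in integer programming [8, 9]. To our knowledge, the sublists of B&S have not been analysed in this way. Our lower bound differs from the usual ones, including estimates of the cluster effect [10], in that it applies even when a small tree exists. What is forced to grow is the number of ways in which the nodes overlap.

The closest technical precedents concern decision trees. Ehrenfeucht and Haussler [11] showed how to turn a partition of the Boolean cube into subcubes into a tree of quasi-polynomial size. Lemma 3.1 extends this to overlapping real boxes, measured by their number of overlap patterns. Its use of a small set of coordinates that meets many terms is in the spirit of the Nisan–Smolensky argument (see [12]) and of [13]. Theorem 3.2 transfers a separation of Ambainis and Kokainis [14]; a similar transfer to propositional proofs appears in [15]. The search in Sect. 5 follows the rank-bounded search of [11, 16] and resembles the higher consistencies of [17].

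Sect. 2 sets up the model. The lists are removed in Sect. 3 and their cost is bounded from below in Sect. 4. Sect. 5 gives the list-free algorithm and Sect. 6 concludes. Two proofs are deferred to Appendices A and B.

## 2 Background Theory

### 2.1 Definitions, notations and properties

All boxes are closed and have nonempty interior. A *node* is a box $k=X^{(k)}\times Y^{(k)}\subseteq X\times Y$, and $X^{(k)}$ is its *projection*. A node counts as its own ancestor and descendant. With $\inf\emptyset=\infty$, let

$$f^U(k)=\sup_{x\in X^{(k)}}\ \inf_{y\in Y^{(k)}}\{f(x,y)\ \text{ s.t. }\ g(x,y)\le0\}.\tag{IUB}$$

**Assumption 2.1.** Every node $k$ carries an *inner upper bound* $\bar f^{(k)}\in\mathbb R\cup\{\infty\}$ such that $\bar f^{(k)}\ge f^U(k')$ for some ancestor $k'$ of $k$.

Bounds may thus be computed afresh or inherited, and $w\le\bar f^{(k)}$ on $X^{(k)}$. The bound computed in [4] is

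$$\sup\{f(x,y):\ x\in X^{(k)},\ y\text{ is a KKT point of the inner problem at $x$ over }Y^{(k)}\},\tag{RIUB}$$

which we set to $\infty$ if there is no such point. In our examples, $g$ is independent of $x$ and has linear or concave components. Inner minimizers are then KKT points, so (RIUB) satisfies Assumption 2.1.

Let $\mathcal K$ be the set of pairs in $X\times Y$ that satisfy $G\le0$, $g\le0$ and the KKT conditions of (2). We assume, as in [4], that $\mathcal K$ contains the feasible set of (1). The outer lower bound at node $k$ with *cut* $u$ is

$$\underline F(k,u)=\inf\{F(x,y):\ (x,y)\in k\cap\mathcal K,\ f(x,y)\le u\}.\tag{LB}$$

It does not decrease when $k$ shrinks or $u$ decreases.

**Definition 2.1** (Run). A *run with target* $\tau\in\mathbb R$ starts with the root $X\times Y$ as its only active node. The root is *open*. Each step is one of the following.

1. *Branch:* split an active node at any interior value of any one variable. The two children replace it and inherit its status, open or closed.
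2. *Close:* mark an open node $k$ as closed, provided that $\underline F(k,u)\ge\tau$ for its current cut $u$. The node stays active.
3. *Discard:* remove a closed node from the active nodes.

The run ends, after finitely many steps, when no node is open. *Time* $t$ refers to the state after $t$ steps, and $N$ is the number of nodes created.

### 2.2 Sublists and cuts

An interior point of $X$ is *generic* if it lies on no branching hyperplane of the run.

**Definition 2.2** (Sublists). For generic $x$, let $s_t(x)$ be the set of nodes active at time $t$ whose projection contains $x$. It is a *sublist* if it contains an open node. The *core* of a sublist $s$ is $\bigcap_{k\in s}X^{(k)}$, and its *value* is $\min_{k\in s}\bar f^{(k)}$. The *independent lists* are the classes of the equivalence relation on sublists generated by sharing a node. We write $S$ for the largest number of sublists present at one time.

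**Definition 2.3** (Three kinds of run). The current cut of an open node $k$ is obtained as follows.

1. In a *list run*, take the largest value of a sublist in the independent list of $k$.
2. In a *sublist run*, take the largest value of a sublist that contains $k$.
3. In a *containment run*, take the least $\bar f^{(j)}$ over the nodes $j$ created so far with $X^{(j)}\supseteq X^{(k)}$.

In cases 1 and 2, this quantity is evaluated at every time, and the current cut is the least value obtained so far by an ancestor of $k$.

Case 1 is the rule of [4]. Case 2 gives the smallest constant that the sublist values justify on $X^{(k)}$. We include it, without claiming novelty, so that refinements of the original rule (cf. [6]) can be treated too. Every list run is a sublist run. Case 3 needs no lists and takes $O(nN)$ comparisons.

**Lemma 2.1.** *In all three cases, the cut of $k$ is at least $w(x)$ for every $x\in X^{(k)}$. Hence a run with target $\tau$ proves that $F^*\ge\tau$.*

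*Proof.* Case 3 is immediate. In cases 1 and 2, consider the ancestor and the time that gave the cut. Approach $x$ by generic points of $X^{(k)}$ that have a common sublist at that time. This sublist contains the ancestor, and its core contains $x$. Its value therefore lies between $w(x)$ and the cut. Finally, a feasible point of (1) lies in some node that gets closed, and it is feasible in the problem (LB) used to close that node. $\square$

**Remark 2.1.** Under Assumption 2.1, every terminating execution of the algorithm in [4] is a list run. Its target is the final incumbent value minus the tolerance $\varepsilon_F$, and each node is given the least bound that it ever carries. Outer fathoming is a closing step. Inner fathoming is a closing step, if the node is open, followed by a discard. List deletion consists of discards. By induction on the updates in [4, Def. 4.4], that algorithm stores every sublist of Def. 2.2, so its best inner upper bound is no smaller than the cut in case 1.

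### 2.3 Branching trees

A *branching tree* on a box is obtained by repeatedly splitting boxes along coordinate hyperplanes. It has *rank at most* $\rho$ if one child of each internal vertex can be marked so that no path from the root contains more than $\rho$ marks (cf. [11]). Marking the child with fewer leaves shows that a tree with $T$ leaves has rank at most $\log_2T$. Rank bounds add when trees are attached to the leaves of another tree. They are preserved under restriction to a sub-box.

**Definition 2.4** (Synchronized run). A run is *synchronized* if nodes with the same projection, whenever they are split on an outer variable, are split by the same hyperplane.

The projections of a synchronized run are the cells of a single branching tree on $X$, which we call its *outer tree*. Bisection of the longest edge of lowest index, as in [4], produces synchronized runs.

## 3 Bounding Scheme Without Lists

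Sublists allow a node to use several bounds at once, each valid on part of its projection. To imitate this, we subdivide the projection until one bound suffices on each piece.

**Lemma 3.1.** *Let $\mathcal B$ be a finite family of boxes that covers a box $P\subset\mathbb R^n$. Suppose that the pattern $\{B\in\mathcal B:x\in B\}$ takes at most $S$ values as $x$ ranges over the interior points of $P$ that lie on no facet hyperplane of a member. Put $\lambda=\log_2S$. Then there is a branching tree on $P$ such that:*

1. *every leaf is contained in a member of $\mathcal B$;*
2. *every split uses a facet hyperplane of a member;*
3. *there are at most $(4n)^{34\lambda^2}$ leaves, and the rank is at most $12\lambda^2$.*

*Proof.* See Appendix A. $\square$

**Theorem 3.1.** *Under Assumption 2.1, for every sublist run with parameters $N$ and $S$ there is a containment run with the same target and at most*

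$$2N\,(4n)^{34\log_2^2S}$$

*nodes, which computes no additional inner upper bound. If the given run is synchronized, $2N^2$ nodes suffice.*

*Proof.* Perform all the branching steps of the given run, with the same bounds, but close and discard nothing. Let $k$ be a leaf of the resulting tree. In the given run, an ancestor of $k$ was closed with some cut $u$, so $\underline F(k,u)\ge\tau$. The value $u$ was obtained at some time $t$ by an open ancestor $k'$ of $k$.

Let $\mathcal B$ consist of the projections of the nodes that were active at time $t$ and have bound at most $u$. For generic $x\in X^{(k)}$, the set $s_t(x)$ contains $k'$. It is therefore a sublist of value at most $u$, and $x$ lies in a member of $\mathcal B$. The pattern of $x$ is determined by $s_t(x)$. Since generic points are dense, Lemma 3.1 applies to $P=X^{(k)}$.

Subdivide $k$ by the resulting tree, letting the pieces inherit its bound. Every piece has containment cut at most $u$ and can be closed. Doing this at each of the at most $N$ leaves gives the first estimate.

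If the run is synchronized, subdivide $X^{(k)}$ by the outer tree instead. That tree has at most $N$ leaves, and each of them lies inside every projection that meets its interior. $\square$

Thus a run with polynomially many nodes and sublists has a list-free counterpart of quasi-polynomial size. The power of the logarithm cannot be reduced.

**Theorem 3.2.** *Let $0<\delta<1$, and let the inner upper bounds be given by (RIUB). For arbitrarily large $T$, there is a problem (1) with binary inner variables and $n\le(\log_2T)^{10}$ that has a list run with $N,S\le T$, whereas every containment run with the same target has at least $2^{(\log_2T)^{2-\delta}}$ nodes.*

*Proof.* See Appendix B. $\square$

**Remark 3.1.** The list run in Theorem 3.2 discards some closed nodes that the algorithm of [4] would keep. This is safe by Lemma 2.1, but we do not claim the theorem under the narrower deletion rules of [4].

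## 4 Branching Schemes & the Growth of Sublists

### 4.1 A family of test problems

**Example 4.1.** Let $r\ge1$, $q=3r$ and $n=m=2q$. Write $x=(\xi,\eta)\in X=[0,1]^{2q}$ and $y=(y',y'')\in Y=[0,1]^{2q}$, and put $c=\xi-\eta\in[-1,1]^q$. Problem (P) is

$$\begin{aligned}\min_{x,y}\quad&-\big(c^T(y'-y'')\big)^2\\ \text{s.t.}\quad&y\in\arg\min_{y\in Y}\Big\{c^T(y'+y'')+20\,(2-\|y\|_2^2)\ \text{ s.t. }\ \textstyle\sum_iy_i'=\sum_iy_i''=1\Big\}.\end{aligned}\tag{P}$$

Problem (P01) has the additional inner constraints $y_l(1-y_l)\le0$, $l=1,\dots,m$, which make $y$ binary.

The follower buys two items, possibly the same one twice, at prices $c_1,\dots,c_q$. Let $y^{ij}=(e_i,e_j)$. In both problems $w(x)=2\min_ic_i$, and the optimal responses are the $y^{ij}$ with $c_i=c_j=\min_l c_l$. Hence $F^*=0$.

At $y'=e_i$, the derivative of $f$ along $e_l-e_i$ is $c_l-c_i+40>0$, and similarly for $y''$. Consequently, in both problems,

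$$(x,y^{ij})\in\mathcal K\quad\text{for all }x,i,j.\tag{3}$$

**Remark 4.1.** If $y$ is feasible and $\varepsilon_f$-optimal for the follower, then $c^Ty'$ and $c^Ty''$ both lie in $[\min_lc_l,\ \min_lc_l+\varepsilon_f]$, so $F\ge-\varepsilon_f^2$. An execution of B&S with tolerances $\varepsilon_F$ and $\varepsilon_f$ is therefore a run with target $-\varepsilon$, where $\varepsilon=\varepsilon_F+\varepsilon_f^2$.

### 4.2 A small tree

**Proposition 4.1.** *Let $\varepsilon>0$. With the bounds (RIUB), both (P) and (P01) have a containment run with target $-\varepsilon$ and at most $2(q+1)^2\lceil4/\sqrt\varepsilon\,\rceil^4$ nodes.*

*Proof.* Split on $y'_1$ at $3/4$, split the lower child on $y_2'$ at $3/4$, and continue up to $y_q'$. Treat $y''$ in the same way in each of the $q+1$ resulting nodes. For $1\le i,j\le q$, let $Y_{ij}$ be the inner box obtained from the upper children for $y_i'$ and $y_j''$.

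If a feasible point of $Y_{ij}$ has $y_l'>0$ for some $l\ne i$, then the problem is (P). The direction $e_i-e_l$ in $y'$ is then feasible in $Y_{ij}$, and the derivative along it is

$$c_i-c_l-40(y_i'-y_l')\le2-20<0.$$

The same applies to $y''$. Thus $y^{ij}$ is the only KKT point in $Y_{ij}$, whether the inner problem is taken over $Y_{ij}$ or over $Y$. In particular, (RIUB) on a node $Q\times Y_{ij}$ equals $\max_Q(c_i+c_j)\le2$.

In each of the other $2q+1$ nodes, all entries of $y'$ or all entries of $y''$ are at most $3/4$. Feasible points then have $\|y\|_2^2\le7/4$ and $f\ge3$. These nodes are closed with the bound of $X\times Y_{11}$.

Let $L=\lceil4/\sqrt\varepsilon\,\rceil$. Divide each node $X\times Y_{ij}$ into $L$ equal parts along each of $\xi_i,\eta_i,\xi_j,\eta_j$, and along no other variable. On each piece, $c_i$ and $c_j$ vary by at most $2/L$. Its projection is contained in that of a piece of $X\times Y_{ii}$, and in that of a piece of $X\times Y_{jj}$. Its cut $u$ therefore satisfies $u\le2\min\{c_i,c_j\}+4/L$ at every point of the projection.

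The constraint $f(x,y^{ij})\le u$ now gives $|c_i-c_j|\le4/L$, so $F\ge-\varepsilon$ and the piece can be closed. The tree has at most $(q+1)^2L^4$ leaves. $\square$

### 4.3 Lower bound for all branching schemes

**Theorem 4.1.** *Let $0<\varepsilon\le10^{-3}$, and let the inner upper bounds be any that satisfy Assumption 2.1. Consider either*

1. *a list run on (P), or*
2. *a sublist run on (P01),*

*with target $-\varepsilon$. Then the sublists that occur during the run have at least $(200\varepsilon)^{-n/12}$ different cores. In particular,*

$$2NS\ge(200\varepsilon)^{-n/12}.$$

The theorem allows (IUB) to be solved exactly. The difficulty in proving it is that a run may treat the items one after another, discarding nodes as it goes, in order to avoid overlaps. We show that this fails, because a response that buys two different items ties their treatment together.

Fix the run, and let $M=\lceil\varepsilon^{-1/2}\rceil-1$, so that $0.96\,\varepsilon^{-1/2}\le M<\varepsilon^{-1/2}$. Choose $h\in(\sqrt\varepsilon,1/M)$ and $\theta\in(0,1-Mh)$ such that none of $\theta,\theta+h,\dots,\theta+Mh$ is a branching value. For $a\in\{1,\dots,M\}^q$ and $I\subseteq\{1,\dots,q\}$, define the generic point $x(a,I)$ by

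$$\eta_i=\theta+a_ih,\qquad \xi_i=\begin{cases}\eta_i-h,&i\in I,\\ \eta_i,&i\notin I.\end{cases}$$

At this point the items in $I$ have price $-h$ and the others have price $0$. For fixed $a$, write $x^0=x(a,\emptyset)$ and $x^j=x(a,\{j\})$.

**Definition 4.1** (Pinning). Given $a$, a box in $X$ *pins* $i$ if its $\xi_i$-interval contains exactly one of the values $\theta+(a_i-1)h$ and $\theta+a_ih$.

If a box pins $i$, then so does every sub-box that contains some $x(a,I)$. A box containing $x^j$ pins $j$ exactly when it omits $x^0$.

For $i\ne j$, let

$$p_{ji}=\big(x^j,\ y^{\min\{i,j\},\max\{i,j\}}\big).$$

The points $p_{ji}$ and $p_{ij}$ have the same inner component. By (3) they lie in $\mathcal K$, and they have $f=-h$ and $F=-h^2<-\varepsilon$. Since $x^j$ is generic and the inner component is a vertex of $Y$, the nodes containing $p_{ji}$ form a single chain in the tree. The same holds for $(x^j,y^{jj})$.

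Call $p_{ji}$ *settled* from the first time that it lies in an open node with cut below $-h$. Until then its node cannot be closed, so every $p_{ji}$ is eventually settled. Since $w(x^0)=0$, Lemma 2.1 gives:

$$\text{an active node that contains a settled point has a projection that omits }x^0.\tag{4}$$

In particular, nothing is settled at time $0$. Call $j$ *finished* when $p_{ji}$ is settled for all $i\ne j$.

Let $t\ge1$ be the first time at which at least $r$ indices are finished, and let $D$ be the set of those indices. Let $A$ be the set of indices not finished at time $t-1$. Then $|D|\ge r$ and $|A|>2r$.

For $j\in A$, some $p_{ji}$ is either unsettled or newly settled at time $t$. In both cases it lies in an open node, so $s_t(x^j)$ is a sublist. Denote its core by $V_j$.

**Lemma 4.1.** *For each $j\in A$, either $V_j$ pins $j$, or $V_j$ pins every $i\in D$.*

*Proof.* Suppose that $V_j$ does not pin $j$. Then

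$$x^0\in X^{(k)}\quad\text{for every }k\in s_t(x^j).\tag{5}$$

By (4), no $p_{ji}$ is newly settled at time $t$, so $j\notin D$. We show next that no $p_{ji}$ is settled at time $t$ at all.

*List run.* At any time, all open nodes whose projection contains $x^j$ have the same cut, because their ancestors have always belonged to a common sublist. Once one $p_{ji}$ is settled, all of them are. As $j\notin D$, none is.

*Sublist run on (P01).* Suppose that some $p_{ji}$ became settled at a time $t'\le t$. As $j\notin D$, another one becomes settled at a time $t''>t$. At both times a newly evaluated cut is below $-h$. Hence there are nodes $k'\in s_{t'}(x^j)$ and $k''\in s_{t''}(x^j)$ with bounds below $-h$.

By Assumption 2.1, each of them has an ancestor with $f^U<-h$. The projection of such an ancestor omits $x^0$. The ancestor also contains $(x^j,y^{jj})$, since $y^{jj}$ is the only feasible response to $x^j$ of cost below $-h$.

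Let $k_0$ be the first node in the chain containing $(x^j,y^{jj})$ whose projection omits $x^0$. Both $k'$ and $k''$ descend from $k_0$, so $k_0$ has been created by time $t'$. The ancestor of $k''$ that is active at time $t$ is therefore a descendant of $k_0$. It belongs to $s_t(x^j)$ and its projection omits $x^0$, contradicting (5).

In either case, take $i\in D$. The point $p_{ji}$ is unsettled, so it lies in an open node $k\in s_t(x^j)$, and $x^0\in X^{(k)}$ by (5). The point $p_{ij}$ is settled, so it does not lie in $k$, by (4). The two points have the same inner component, which forces $x^i\notin X^{(k)}$. Thus $X^{(k)}$ pins $i$, and so does its sub-box $V_j$. $\square$

*Proof of Theorem 4.1.* We first show that, for every $a$, some core pins at least $r$ indices. By Lemma 4.1, we may assume that $V_j$ pins $j$ for all $j\in A$.

Form a digraph on $A$ with an arc $j\to i$ whenever $i\ne j$ and $V_j$ pins $i$. We use a greedy argument known from the study of quasi-kernels (cf. [18]). Choose a vertex whose out-degree in the remaining digraph is at least its in-degree. Add it to a set $I$, delete it together with all its in- and out-neighbours, and repeat until nothing remains. No arc joins two members of $I$. In each round, at least half of the deleted vertices are pinned by the core of the chosen vertex. Hence the boxes $V_j$, $j\in I$, together pin at least $|A|/2>r$ indices.

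For $j\in I$, the box $V_j$ contains $x^j$ and pins no other member of $I$, so it contains $x(a,I)$. It follows that $s_t(x(a,I))\supseteq s_t(x^j)$. Therefore $s_t(x(a,I))$ is a sublist, and its core lies in every $V_j$, $j\in I$. This core pins at least $r$ indices.

Now fix a box. If it pins $i$, then $a_i$ is determined by one of the two ends of its $\xi_i$-interval. The box thus pins $r$ or more indices for at most $\binom qr2^rM^{q-r}$ of the $M^q$ vectors $a$. Using $\binom{3r}{r}\le(27/4)^r$, the number of different cores is at least

$$\Big(\frac{2M}{27}\Big)^r\ge(200\varepsilon)^{-r/2}=(200\varepsilon)^{-n/12}.$$

Each node is the subject of at most two steps, and the final state has no sublist. Hence at most $2NS$ sublists occur during the run. $\square$

At the fixed tolerance $\varepsilon=10^{-3}$, the containment run has $O(n^2)$ nodes, whereas the runs of Theorem 4.1 have $2NS\ge5^{n/12}$.

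**Remark 4.2.** The run of Proposition 4.1 only uses bounds of active nodes, so it is also a sublist run. A small tree is thus available to the sublist scheme on (P01). Theorem 4.1 shows that every such tree, built in any order, produces exponentially many sublists.

Dropping the lists helps only if the symmetry of the branching is dropped too.

**Proposition 4.2.** *Let $0<\varepsilon\le10^{-3}$. Every synchronized run with target $-\varepsilon$ on (P) or (P01), of any of the three kinds, has $N\ge(2\varepsilon)^{-n/4}$.*

*Proof.* Define the points $x^j$ and $p_{ji}$ as above, and let $Q$ be the leaf of the outer tree that contains $x^0$. For each $j$, the node in which $p_{ji}$ is closed has cut below $-h$. Its projection is a union of leaves that contains $x^j$ and omits $x^0$, so $x^j\notin Q$. The lower ends of the $\xi$-intervals of $Q$ therefore determine $a$. Every leaf is the projection of a node, which gives $N\ge M^q\ge(2\varepsilon)^{-n/4}$. $\square$

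## 5 A List-Free Algorithm

Theorem 3.1 starts from a given run. We now show that a good run need not be known in advance. The inputs are:

- a target $\tau$;
- a grid with at most $R$ values per variable, including the end points;
- a finite family $\mathcal Y$ of inner boxes;
- a bound $\bar f(P\times Q)\ge f^U(P\times Q)$ that does not increase when $P$ shrinks.

The last condition holds for (RIUB) when $g$ is independent of $x$ and has linear or concave components. For fixed $m$, one may take for $\mathcal Y$ all grid boxes in $Y$, of which there are at most $R^{2m}$.

A box $P\times Q$ *passes the test* if

$$\underline F\Big(P\times Q,\ \min_{Q'\in\mathcal Y}\bar f(P\times Q')\Big)\ge\tau.$$

A test requires $|\mathcal Y|+1$ bounding problems, and every sub-box of a passing box passes. A *slab* of a grid box is a proper part of it that lies between a facet and the next grid value. With $d=n+m$, a grid box has at most $2d$ slabs.

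**Algorithm 1.** For $\rho=0,1,2,\dots$, call Shave$(X\times Y,\rho)$, and stop at the first success. The procedure Shave$(Z,\rho)$ is as follows.

**Step 1:** If $Z$ passes the test, report success. Otherwise, if $\rho=0$, report failure.

**Step 2:** Call Shave$(Z',\rho-1)$ for each slab $Z'$ of $Z$. If no call succeeds, report failure. Otherwise, cut one successful slab off $Z$ and go to Step 1.

**Theorem 5.1.** *If Algorithm 1 stops, then $F^*\ge\tau$. Suppose that some sublist run with target $\tau$ and parameters $N$, $S$ branches at grid values, has all its inner boxes in $\mathcal Y$, and uses the bound $\bar f$. Then Algorithm 1 stops after at most*

$$2\,(|\mathcal Y|+1)\,(3d^2R)^{\log_2N+12\log_2^2S}$$

*bounding problems.*

*Proof.* On success, $X\times Y$ is covered by passing boxes. Each test uses a valid cut, so $F^*\ge\tau$.

Call a grid box *$\rho$-good* if it has a branching tree on the grid, of rank at most $\rho$, whose leaves pass the test. Grid sub-boxes of a $\rho$-good box are $\rho$-good. We claim that Shave$(Z,\rho)$ succeeds whenever $Z$ is $\rho$-good. If such a $Z$ fails the test, then $\rho\ge1$, and the marked child of the root is $(\rho-1)$-good and contains a slab. By induction on $\rho$, some call in Step 2 succeeds. The remaining box is smaller and still $\rho$-good, which proves the claim.

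A call executes Step 1 at most $dR$ times. The largest number $C(\rho)$ of tests in a call thus satisfies $C(0)=1$ and $C(\rho)\le dR\,(1+2d\,C(\rho-1))$. Hence $C(\rho)\le(3d^2R)^\rho$, and the calls up to level $\rho$ use at most twice as many tests.

Finally, the tree constructed in Theorem 3.1 uses only grid values. By Lemma 3.1, its rank is at most $\log_2N+12\log_2^2S$. Its leaves pass the test, by the monotonicity of $\bar f$. $\square$

**Remark 5.1.** The tree in Proposition 4.1 has rank at most 6: one for each of $y'$ and $y''$, and one for each of four outer variables. With the grid used there and $\mathcal Y=\{Y_{11},\dots,Y_{qq}\}$, its leaves pass the test. Algorithm 1 then treats (P) and (P01) with a number of bounding problems that is polynomial in $n$ and $1/\varepsilon$.

## 6 Conclusions

When both nodes and sublists are counted, the lists of B&S can save at most a quasi-polynomial amount of work over the containment rule. They can also cost an exponential amount, and no branching or selection strategy avoids this. On our examples, the benefit of branching on the inner variables comes from subdividing the outer space differently over different inner boxes. Symmetric branching excludes such subdivisions, and the sublists are forced to record their overlaps.

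These are worst-case statements about methods that use constant cuts, and no computational comparison has been made. Example 4.1 is not hard in itself: the $q$ parametric cuts $f(x,y)\le f(x,y^{ii})$, of the kind used in [2], describe its feasible set exactly. Part 2 of Theorem 4.1 relies on the inner variables being binary, and we do not claim it for (P).

## A Subdividing a Cover: Proof of Lemma 3.1

In this appendix, *generic* refers to the points described in the lemma. For a box $Q\subseteq P$, let $\mathcal C(Q)$ be the set of distinct boxes of the form $Q\cap B_1\cap\dots\cap B_l$, with $l\ge0$ and $B_i\in\mathcal B$. Intersections with empty interior are excluded. Put $K(Q)=|\mathcal C(Q)|\ge1$.

**Counting intersections.** We have $K(P)\le S^2$. Indeed, let $z$ be the lowest corner of some $C\in\mathcal C(P)$. Take a generic $x\in C$ so close to $z$ that, in each coordinate $v$, no member of $\mathcal B$ has an end point in $(z_v,x_v]$. The intersection of $P$ with all members containing $x$ lies in $C$ and contains $x$, so its lowest corner is also $z$. Thus $z$ is determined by the pattern of $x$ and has at most $S$ possible values. The same holds for the highest corner, and the two corners determine $C$.

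**A member that restricts few coordinates.** If $Q$ lies in a member of $\mathcal B$, make it a leaf. Otherwise, for each vertex of $Q$, choose a generic interior point of $Q$ so close to it that every member containing the point contains the vertex. At least $2^n/S$ of these points share a pattern, which is nonempty. Let $B$ belong to that pattern.

Let $J$ be the set of coordinates in which the box $B\cap Q$ is shorter than $Q$. This box contains at most $2^{n-|J|}$ vertices of $Q$, so

$$1\le|J|\le\lambda.$$

In particular, this case does not occur when $S=1$, and we may assume $S\ge2$.

**Choosing the split.** An *inner end* of $C\in\mathcal C(Q)$ is an end point of one of its intervals that is interior to the corresponding interval of $Q$. Suppose that $C$ has no inner end in the coordinates $J$. Then $C\cap B$ belongs to $\mathcal C(Q)$, has an inner end in $J$, and determines $C$. Hence at least half of the members of $\mathcal C(Q)$ have an inner end in $J$.

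Write $K=K(Q)$. There are $2|J|$ choices of a coordinate in $J$ and a side. For one of them, at least $K/(4\lambda)$ members have an inner end. By symmetry, let it be the lower side of coordinate $v$. Let $b$ be a median of these lower ends, chosen among them, and split $Q$ into

$$Q_-=Q\cap\{x_v\le b\},\qquad Q_+=Q\cap\{x_v\ge b\}.$$

Mark $Q_-$, and continue recursively in both children.

Every member of $\mathcal C(Q_\pm)$ has the form $C\cap Q_\pm$ with $C\in\mathcal C(Q)$, and has no more inner ends than $C$. On passing to $Q_-$, at least $K/(8\lambda)$ members disappear. On passing to $Q_+$, at least $K/(8\lambda)$ members disappear or lose an inner end.

**Size and rank.** Give each $C\in\mathcal C(Q)$ the weight $1+e/(2n)$, where $e$ is its number of inner ends, and let $\Phi(Q)$ be the total weight. Then $1\le K\le\Phi(Q)\le2K$, and

$$\Phi(Q_-)\le\Big(1-\frac1{16\lambda}\Big)\Phi(Q),\qquad\Phi(Q_+)\le\Big(1-\frac1{32n\lambda}\Big)\Phi(Q).$$

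The recursion therefore stops. With $\gamma=16\lambda\ln(4n)$,

$$\Phi(Q_-)^\gamma+\Phi(Q_+)^\gamma\le\Big(\frac1{4n}+\exp\Big(-\frac1{2n}\Big)\Big)\Phi(Q)^\gamma\le\Phi(Q)^\gamma.$$

Hence the number of leaves is at most

$$\Phi(P)^\gamma\le(2S^2)^\gamma\le S^{3\gamma}\le(4n)^{34\lambda^2}.$$

Along a path from the root, $K$ never increases, and at each mark it is multiplied by at most $1-1/(8\lambda)$. A path thus has at most $8\lambda\ln(S^2)\le12\lambda^2$ marks. $\square$

## B A Quasi-Polynomial Saving: Proof of Theorem 3.2

We use the following consequence of [14, Lemma 8]. *For every $\delta>0$ and infinitely many integers $\ell$, there is a partition of $\{0,1\}^n$, with $n\le\ell^{10}$, into subcubes that each fix at most $\ell$ coordinates, such that every decision tree identifying the subcube of its input has depth at least $H=\lceil\ell^{2-\delta/2}\rceil$.* By a volume count, the partition has at most $2^\ell$ subcubes.

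**The problem.** Let $X=[0,8n]^n$. To a point with noninteger coordinates, assign the bits $\lfloor x_v\rfloor\bmod2$. A subcube that fixes $l$ coordinates corresponds to $(4n)^l$ boxes, with unit intervals in those coordinates and the full range in the others. We obtain a tiling of $X$ by boxes $B_1,\dots,B_L$, where $L\le(8n)^\ell$.

Let $B_{j,v}$ be the $v$-th interval of $B_j$, and define the twice continuously differentiable functions

$$c_0(x)=\tfrac12,\qquad c_j(x)=8\sum_{v=1}^n\operatorname{dist}(x_v,B_{j,v})^3,\quad j=1,\dots,L.$$

Take $Y=[0,1]^{L+1}$, with inner constraints $\sum_jy_j=1$ and $y_j(1-y_j)\le0$. Put $f=\sum_{j=0}^Lc_j(x)y_j$, $F=-y_0$ and $\tau=-1/2$.

The feasible responses are $e_0,\dots,e_L$. Each is a KKT point over every inner box that contains it, because in each coordinate the active bound and the constraint $y_j(1-y_j)\le0$ have opposite gradients. Also, $w\equiv0$ and $F^*=0$.

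**A list run.** Separate the $L+1$ responses by $L$ splits on inner variables. Close every node except that of $e_0$, which is possible since $F=0$ at their feasible points. For $j=1,\dots,L$ in turn, reduce the projection of the node of $e_j$ to $B_j$ by at most $2n$ splits, discarding each outside piece at once.

Apart from nodes with projection $X$, a sublist contains at most one completed tile and at most one of the two current pieces. Hence $S\le3L$. At the end, every sublist contains a tile with bound $0$, so the node of $e_0$ can be closed. We have $N\le1+2L(2n+1)$. Thus $N,S\le T:=7n(8n)^\ell$, and $\ell\le\log_2T=O(\ell\log\ell)$.

**Containment runs.** In any containment run, follow the nodes whose inner box contains the vertex $e_0$ until they are closed. Their projections form a branching tree on $X$. Each leaf was closed with a cut below $1/2$, so it lies in the projection of a node whose value (RIUB) is below $1/2$. Therefore $c_j<1/2$ throughout the leaf, for some $j\ge1$.

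Call a point a *test point* if all its coordinates lie in $\mathbb Z+\frac12$. Since $c_j\ge1$ at the test points outside $B_j$, the test points of a leaf lie in one tile. Send points on a branching hyperplane to the lower child. The test points that reach a leaf then form a product of sets of consecutive half-integers.

For $a\in\{1,\dots,4n\}^n$ and $b\in\{0,1\}^n$, consider the test point with coordinates $2a_v-\frac32+b_v$. Its bit vector is $b$. For fixed $a$, each split either has a known outcome or reads a new bit of $b$. The tree thus acts as a decision tree that identifies the subcube of $b$, and some leaf is reached after at least $H$ bits have been read.

In each of those coordinates, the test points of the leaf take exactly one of the two values belonging to $a_v$. So $a_v$ is determined by one of the two ends of the corresponding set of half-integers. A given leaf can therefore arise for at most

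$$\binom nH2^H(4n)^{n-H}\le2^{-H}(4n)^n$$

vectors $a$. Hence there are at least $2^H$ leaves. Since $H\ge(\log_2T)^{2-\delta}$ for large $\ell$, the theorem follows. $\square$

## References

[1] S. Dempe. *Foundations of Bilevel Programming*. Kluwer, Dordrecht, 2002.

[2] A. Mitsos, P. Lemonidis, and P. I. Barton. Global solution of bilevel programs with a nonconvex inner program. *J. Global Optim.*, 42:475–513, 2008.

[3] A. Tsoukalas, B. Rustem, and E. N. Pistikopoulos. A global optimization algorithm for generalized semi-infinite, continuous minimax with coupled constraints and bi-level problems. *J. Global Optim.*, 44:235–250, 2009.

[4] P.-M. Kleniati and C. S. Adjiman. Branch-and-Sandwich: a deterministic global optimization algorithm for optimistic bilevel programming problems. Optimization Online, 2012. Published in two parts in *J. Global Optim.*, 60:425–458 and 459–481, 2014. Numbering refers to the preprint.

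[5] P.-M. Kleniati and C. S. Adjiman. A generalization of the Branch-and-Sandwich algorithm: from continuous to mixed-integer nonlinear bilevel problems. *Comput. Chem. Eng.*, 72:373–386, 2015.

[6] R. Paulavičius and C. S. Adjiman. New bounding schemes and algorithmic options for the Branch-and-Sandwich algorithm. *J. Global Optim.*, 77:197–225, 2020.

[7] R. Paulavičius, J. Gao, P.-M. Kleniati, and C. S. Adjiman. BASBL: Branch-And-Sandwich BiLevel solver. Implementation and computational study with the BASBLib test set. *Comput. Chem. Eng.*, 132:106609, 2020.

[8] R. G. Jeroslow. Trivial integer programs unsolvable by branch-and-bound. *Math. Programming*, 6:105–109, 1974.

[9] A. Basu, M. Conforti, M. Di Summa, and H. Jiang. Complexity of branch-and-bound and cutting planes in mixed-integer optimization – II. arXiv:2011.05474, 2020.

[10] K. Du and R. B. Kearfott. The cluster problem in multivariate global optimization. *J. Global Optim.*, 5:253–265, 1994.

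[11] A. Ehrenfeucht and D. Haussler. Learning decision trees from random examples. *Inform. and Comput.*, 82:231–246, 1989.

[12] H. Buhrman and R. de Wolf. Complexity measures and decision tree complexity: a survey. *Theoret. Comput. Sci.*, 288:21–43, 2002.

[13] A. Knop, S. Lovett, S. McGuire, and W. Yuan. Log-rank and lifting for AND-functions. arXiv:2010.08994, 2020.

[14] A. Ambainis and M. Kokainis. Almost quadratic gap between partition complexity and query/communication complexity. arXiv:1512.00661, 2015.

[15] Y. Filmus, E. A. Hirsch, A. Riazanov, A. Smal, and M. Vinyals. Proving unsatisfiability with hitting formulas. In *Proc. ITCS*, 2024.

[16] P. Beame and T. Pitassi. Simplified and improved resolution lower bounds. In *Proc. FOCS*, pages 274–282, 1996.

[17] O. Lhomme. Consistency techniques for numeric CSPs. In *Proc. IJCAI*, pages 232–238, 1993.

[18] S. Spiro. Generalized quasikernels in digraphs. Preprint, 2024.
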